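# WHAT ENTROPY AND ENERGY MINIMIZATION COMPUTE FOR HYPERBOLIC SURFACE AND INTERVAL MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy and energy minimization under finitely many invariance constraints approximate an invariant density of a transformation $T$, provided that a suitable one exists. We study these convex programs for hyperbolic systems, which often have none.

Let $T$ be a $C^2$ diffeomorphism of a closed surface whose chain recurrent set is hyperbolic and infinite. Minimize the Rényi divergence of order $q$ among probability densities that are invariant up to a regular partition of mesh $\varepsilon$. We prove that the optimal value is $(2-D_q+o(1))\log(1/\varepsilon)$ and identify $D_q$. For $q>1$, which includes the positively constrained energy, $D_q$ is the largest Hausdorff dimension of an ergodic measure, and every weak limit of the minimizers is an average of measures attaining it. For $q<1$ it is the Hausdorff dimension of the chain recurrent set. For the entropy, $q=1$, it is given by a variational principle over periodic paths of invariant measures, and it can lie strictly between the other two values.

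For Anosov diffeomorphisms of the torus and $q\ge1$, the SRB measure is a limit of the minimizers if and only if an invariant density exists. Near the conservative ones, the minimizers converge to the unique measure of maximal dimension. On another open set of Anosov diffeomorphisms, no limit of the maximum entropy method is ergodic. Hyperbolic interval maps are also treated.

**Key words.** invariant measure, maximum entropy, moment constraint, measure of maximal dimension, SRB measure, Axiom A

**AMS subject classifications.** Primary 37M25; Secondary 37C45, 37D20, 37D35, 90C25

## 1. Introduction.

Let $T$ be a nonsingular transformation of a probability space $(X,\mu)$, and let $\mathcal P_n$ be finite partitions of $X$ that become fine as $n\to\infty$. For $q>0$ consider

$$
\begin{aligned}
&\text{Minimize } R_q(f)=\frac1{q-1}\log\int f^q\,d\mu\\
&\text{Subject to } f\ge0,\quad \int f\,d\mu=1,\quad \int f\,(\mathbf 1_B\circ T-\mathbf 1_B)\,d\mu=0\quad(B\in\mathcal P_n),
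\end{aligned}\tag{$P_n$}
$$

where $R_1(f)$ means $H(f)=\int f\log f\,d\mu$. The cases $q=1$ and $q=2$ are the entropy method and the positively constrained energy method of Bose and Murray [2, 3], which develop a proposal of Ding [8]. If $T$ has an invariant density of finite entropy or energy, the corresponding solutions $f_n$ converge in norm to an invariant density.

The programs can be solved whether or not such a density exists, and a user will seldom know in advance. Hyperbolic attractors of zero area carry none, and an open dense set of Anosov diffeomorphisms has none [4, Corollary 4.15]. This leads to the question of the present article: *what is being computed when there is no invariant density?*

We answer it for uniformly hyperbolic systems in dimensions one and two. Let $T$ be a $C^2$ diffeomorphism of a closed surface whose chain recurrent set $\Omega$ is hyperbolic and infinite. Let the $\mathcal P_n$ be regular partitions, such as square grids, of mesh $\varepsilon_n\to0$. Theorem 3.4 states that

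$$
\lim_{n\to\infty}\frac{R_q(f_n)}{\log(1/\varepsilon_n)}=
\begin{cases}
2-\delta_* & q>1,\\
2-D & q=1,\\
2-\dim_H\Omega & 0<q<1.
\end{cases}\tag{1.1}
$$

Here $\delta_*$ is the largest Hausdorff dimension of an ergodic measure, and $D\in[\delta_*,\dim_H\Omega]$ is defined in Section 2.3. For the solutions themselves we prove the following.

1. If $q>1$, every weak limit of $f_n\mu$ is an average of ergodic measures of dimension $\delta_*$. If $q=1$, every *ergodic* weak limit has dimension $\delta_*$ (Theorem 3.5).
2. If $T$ is Anosov and $q\ge1$, the physical (SRB) measure is a weak limit precisely when $T$ has an invariant density (Corollary 4.1).
3. If $T$ is $C^2$ close to an Anosov diffeomorphism with an invariant density, the measure of maximal dimension is unique and $f_n\mu$ converges to it for every $q\ge1$ (Theorem 4.2).
4. On some open sets of Anosov diffeomorphisms, $\delta_*$ is close to $1$ while $D$ is close to $2$. There the three values in (1.1) are distinct, and no limit of the entropy method is ergodic (Theorem 4.3).

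Maximizing the dimension of a measure is not a convex problem, and it can have several isolated solutions [17]. It is nevertheless the limit of the convex problems $(P_n)$ with $q>1$. Their only input is the matrix of areas $\mu(B_i\cap T^{-1}B_j)$, $B_i,B_j\in\mathcal P_n$.

The reason for the three cases is that a cell of size $\varepsilon$ records about $\log(1/\varepsilon)$ steps of an orbit, in the past and in the future. An optimizer may change its statistics on that time scale. Its local dimension is then a function of time, and the objective sees the minimum of this function when $q>1$, the mean when $q=1$, and the maximum when $q<1$. Lemma 3.3 shows that oscillation cannot raise the minimum above $\delta_*$. Theorem 4.3 shows that it can raise the mean.

Other convex relaxations do reach singular invariant measures [12, 14]. They target a measure specified by a chosen cost, or approximate a support. In our problem the entropy or energy may be infinite on every invariant measure, and selection takes place through its rate of divergence. We know of no earlier identification of the limit in this situation.

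The dimension theory we use is due to Young [20], to McCluskey and Manning [15], who found the gap between $\delta_*$ and $\dim_H\Omega$, and to Barreira and Wolf [1], who constructed measures of maximal dimension. The idea that periodically varying statistics can outperform every constant choice comes from Das and Simmons [6]. Their measures, on self-affine sponges, are not invariant and vary periodically in the logarithm of time. Ours are invariant, depend on the mesh, and vary periodically in time itself.

Section 2 fixes the setting, Section 3 proves the main theorems, and Section 4 gives applications, including interval maps. Three symbolic lemmas are collected in Appendix I. We do not treat signed densities or polynomial test functions, and for $q<1$ we determine only the value.

## 2. Formulation of the problem for hyperbolic systems.

Until Section 4.3, $X$ is a closed surface, $\mu$ is normalized area, and $T$ is a $C^2$ diffeomorphism whose chain recurrent set $\Omega$ is hyperbolic and infinite. Equivalently, $T$ satisfies Axiom A, has no cycles, and has positive topological entropy. The set $\Omega$ is a finite disjoint union of basic sets, and the infinite ones are of saddle type. Distances refer to a smooth adapted metric.

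### 2.1. Partitions and circuits.

Let $\partial_n$ be the union of the boundaries of the cells of $\mathcal P_n$. We assume that the partitions are *regular*, meaning that for some $K$ and some $\varepsilon_n\to0$:

(R1) every cell has diameter at most $\varepsilon_n$;

(R2) the part of $\partial_n$ in any ball of radius $\varepsilon_n$ is covered by at most $K$ arcs of class $C^2$, of length at most $K\varepsilon_n$ and curvature at most $K$.

The partitions need not be nested or related to $T$. We abbreviate $\varepsilon=\varepsilon_n$ and $L=\log(1/\varepsilon)$.

Write $\mathcal P_n=\{B_i\}$ and $E_{ij}=B_i\cap T^{-1}B_j$. Form the directed graph with an edge $(i,j)$ whenever $\mu(E_{ij})>0$. A probability density $f$ is feasible exactly when the masses $w_{ij}=\int_{E_{ij}}f\,d\mu$ satisfy $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Removing one circuit at a time shows that such a $w$ is a convex combination of uniform distributions on the edges of directed circuits.

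Every cell of positive area has an edge to another such cell, so circuits exist. By Jensen's inequality and strict convexity of $t^q/(q-1)$ or $t\log t$, the problem $(P_n)$ has a unique solution $f_n$, which is constant on each $E_{ij}$. Let $X_0(n)$ be the union of the $E_{ij}$ whose edges lie on circuits. This is the restricted domain of [3, Proposition 4.3], and every feasible density vanishes almost everywhere outside it.

### 2.2. Hyperbolic preliminaries.

On infinite basic sets put
$$\varphi^u=\log\|DT|E^u\|,\qquad \varphi^s=\log\|DT^{-1}|E^s\|.$$
On finite basic sets put $\varphi^u=\varphi^s=1$. Fix $\lambda\in(0,1)$ with $\lambda\le\varphi^u,\varphi^s\le1/\lambda$, and set
$$U_l(x)=\sum_{0\le i<l}\varphi^u(T^ix),\qquad S_k(x)=\sum_{0\le i<k}\varphi^s(T^{-i}x).$$

We use the following standard consequences of the closing lemma, Markov partitions, local product structure and bounded distortion [4, 11].

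(F1) For small $\varepsilon$, every periodic $\varepsilon$-pseudo-orbit is $C\varepsilon$-shadowed by a periodic orbit. (Such pseudo-orbits lie near $\Omega$ by compactness, so the closing lemma applies.)

(F2) Each basic set $\Lambda$ is the image of an irreducible subshift of finite type under a finite-to-one coding map $\pi$. Invariant measures on $\Lambda$ lift, and $\pi$ preserves entropy.

(F3) Let $x=\pi\omega$ and $y=\pi\omega'$. If $\omega,\omega'$ agree on $[-k,l]$, then $\operatorname{dist}(x,y)\le C(e^{-U_l(x)}+e^{-S_k(x)})$. If they agree on $[-k,0]$, then $y$ is within $Ce^{-S_k(x)}$ of $W^u_{\rm loc}(x)$. The time-reversed statement also holds.

(F4) For each $r_0>0$ there is $c>0$ with the following property. If $x,y\in\Lambda$ and $\operatorname{dist}(x,y)\le ce^{-U_l(x)}$, then $\operatorname{dist}(T^ix,T^iy)\le r_0$ for $0\le i\le l$. The same holds backwards in time with $S_k$.

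We always take for $r_0$ the constant of Lemma I.3.

Let $\mathcal M$ be the compact set of invariant probability measures carried by a single basic set. The entropy $h(m)$ is upper semicontinuous, and it is affine on the measures of each basic set. Put
$$\chi_u(m)=\int\varphi^u\,dm,\qquad\chi_s(m)=\int\varphi^s\,dm,\qquad
\delta(m)=\frac{h(m)}{\chi_u(m)}+\frac{h(m)}{\chi_s(m)}.$$
Ruelle's inequality gives $h\le\min(\chi_u,\chi_s)$. For ergodic $m$, Young's formula [20] says that $\delta(m)=\dim_Hm$. By [15], every basic set satisfies
$$\dim_H\Lambda=\delta^u_\Lambda+\delta^s_\Lambda,\qquad
\delta^u_\Lambda=\max\frac h{\chi_u},\qquad\delta^s_\Lambda=\max\frac h{\chi_s},\tag{2.1}$$
with the maxima taken over invariant measures on $\Lambda$.

Let $\delta_*=\max_{\mathcal M}\delta>0$, and let $\mathcal M_*$ be the compact set of maximizers. The next lemma is essentially in [1].

**LEMMA 2.1.** *Let $m_*\in\mathcal M_*$, and let $h_*,u_*,s_*$ be the values of $h,\chi_u,\chi_s$ at $m_*$. On its basic set, $m_*$ is the unique equilibrium state of $-(\alpha\varphi^u+\beta\varphi^s)$, where*
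$$\alpha=\frac{h_*s_*}{u_*(u_*+s_*)},\qquad\beta=\frac{h_*u_*}{s_*(u_*+s_*)},$$
*and this potential has pressure zero. In particular, $m_*$ is ergodic.*

*Proof.* Let $m$ be an invariant measure on the same basic set. The derivative of $\delta$ at $m_*$ along the segment to $m$ is nonpositive. Divide it by $1/u_*+1/s_*$ and use $\alpha u_*+\beta s_*=h_*$. The result is $h(m)-\alpha\chi_u(m)-\beta\chi_s(m)\le0$, with equality at $m_*$. A Hölder potential on a basic set has exactly one equilibrium state, and it is ergodic [4]. □

Thus $\mathcal M_*$ is the set of ergodic measures of maximal dimension.

### 2.3. Schedules.

A *schedule* is a periodic step function $t\mapsto m_t$ from $\mathbb R$ to the invariant measures of one basic set. Write $h(t),u(t),s(t)$ for $h(m_t),\chi_u(m_t),\chi_s(m_t)$. Define $t^-<t<t^+$ and the *profile* $d$ by
$$\int_t^{t^+}u(r)\,dr=1=\int_{t^-}^ts(r)\,dr,\qquad d(t)=\int_{t^-}^{t^+}h(r)\,dr.\tag{2.2}$$
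Both $t^+-t$ and $t-t^-$ lie in $[\lambda,1/\lambda]$. The profile is continuous and periodic, with values in $[0,2]$. The constant schedule $m$ has $d\equiv\delta(m)$.

An *ensemble* is a probability distribution on finitely many schedules. The symbol $\mathbb E$ denotes the average obtained by choosing a schedule and then choosing $t$ uniformly in a period. We define
$$D=\sup\mathbb E\,d(t).$$
The supremum is the same over schedules as over ensembles.

Define $a(r),b(r)\in[\lambda,1/\lambda]$ by $\int_{r-a(r)}^ru=1=\int_r^{r+b(r)}s$. Then $r\in[t,t^+]$ if and only if $t\in[r-a(r),r]$, and similarly for $b$. If $F(t)$ is any function of $m_t$, Fubini's theorem and periodicity give
$$\mathbb E\int_t^{t^+}F(r)\,dr=\mathbb E[aF],\qquad\mathbb E\int_{t^-}^tF(r)\,dr=\mathbb E[bF].\tag{2.3}$$

On a basic set $\Lambda$, the functions $I_u=\delta^u_\Lambda\chi_u-h$ and $I_s=\delta^s_\Lambda\chi_s-h$ are nonnegative and lower semicontinuous. By (2.1) and (2.2),
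$$\dim_H\Lambda-d(t)=\int_t^{t^+}I_u(m_r)\,dr+\int_{t^-}^tI_s(m_r)\,dr\ \ge0.\tag{2.4}$$

**LEMMA 2.2.** *We have $\delta_*\le D\le\dim_H\Omega$. If $D=\dim_H\Omega$, then $\delta_*=\dim_H\Omega$.*

*Proof.* Constant schedules and (2.4) give the inequalities. By (2.3) and (2.4), a schedule on $\Lambda$ satisfies $\dim_H\Lambda-\mathbb Ed\ge\lambda\min(I_u+I_s)$. If $D=\dim_H\Omega$, this minimum vanishes on some basic set of dimension $\dim_H\Omega$. A minimizing measure has $\delta=\dim_H\Omega$. □

## 3. Main results.

We first pass from schedules to feasible densities and back. Constants $C,C_0,C_1,\dots$ do not depend on $n$ or on the small parameter $\eta$. How large $n$ must be may depend on everything else.

### 3.1. From schedules to feasible densities.

An invariant measure gives balanced masses $w_{ij}$. It may, however, charge sets $E_{ij}$ of very small or zero area. The main task is therefore to keep the measure away from $\partial_n$.

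**PROPOSITION 3.1.** *Fix a schedule on an infinite basic set, a period $\tau\ge10/\lambda$ of it, and $\eta>0$. For all large $n$ there are probability densities $f^{(0)},\dots,f^{(p-1)}$, with $p=\tau L+O(1)$, whose average is feasible for $(P_n)$ and which satisfy*
$$\log\|f^{(i)}\|_\infty\le\big(2-d(i/L)+\eta\big)L.$$

*Proof.* It suffices to prove the bound with $C\eta$ in place of $\eta$, for small $\eta$.

Apply Lemma I.2 to the values of the schedule. This gives a length $N$ and sets $\mathcal W(m)$ of words that can be concatenated freely. Call the integer intervals $[kN,(k+1)N)$ *blocks*, and let $p=N\lfloor\tau L/N\rfloor$. For $0\le k<p/N$, fill block $k$ with a uniformly chosen word of $\mathcal W(m_{kN/L})$, independently of the other blocks. Extend periodically to a sequence $\omega$, and let $x=\pi\omega$. Then $T^px=x$.

Let $[i,i')\subset[-p,2p]$ have length at most $5L/\lambda$, and put $C_0=6/\lambda$. For large $n$ and every outcome,
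$$\Big|\sum_{i\le j<i'}\varphi^u(T^jx)-L\int_{i/L}^{i'/L}u\Big|\le C_0\eta L,\tag{3.1}$$
and likewise for $\varphi^s$ and $s$. The blocks inside $[i,i')$ have at least
$$\exp\Big(L\int_{i/L}^{i'/L}h-C_0\eta L\Big)\tag{3.2}$$
equally likely contents. Indeed, Lemma I.2 costs at most $\eta$ per step. The ends of the interval, the jumps of the schedule and the difference $p-\tau L$ together cost $O(1)$.

Fix $0\le i<p$, and put $t=i/L$ and $z=T^ix$. With $C_1=(C_0+1)/\lambda$, let
$$l^\pm=\lfloor(t^+-t\pm C_1\eta)L\rfloor,\qquad k^\pm=\lfloor(t-t^-\pm C_1\eta)L\rfloor.$$
By (3.1), for a suitable $C_2$,
$$U_{l^-}(z)\le(1-\eta)L,\qquad U_{l^+}(z)\ge L,\qquad U_{l^++\lfloor\eta L\rfloor}(z)\le(1+C_2\eta)L.\tag{3.3}$$
The same estimates hold for $S$ and $k^\pm$, up to additive constants that play no role.

*Step 1: the mass of a cell.* Suppose two outcomes put $z$ in the same cell. By (R1), (3.3) and (F4), their orbits are $r_0$-close at the times $[i-k^-,i+l^-]$. All our words begin with the same symbol, so Lemma I.3 shows that the outcomes agree on every block inside $[i-k^-,i+l^-)$. By (3.2),
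$$\mathbb P(z\in B)\le\varepsilon^{d(t)-C\eta}\qquad(B\in\mathcal P_n).\tag{3.4}$$

*Step 2: avoiding the boundaries.* Let $\rho=\varepsilon^{1+(C_2+1)\eta}$. Condition on the blocks meeting $[i-k^+,i+l^+]$. By (F3) and (3.3), this confines $z$ to a ball of radius $C\varepsilon$ about some $z_0\in\Lambda$.

By (R2), the part of $\partial_n$ within $\rho$ of this ball is covered by a bounded number of arcs. In a chart, the direction of each arc varies by $O(\varepsilon)$. Each arc therefore makes an angle bounded below with at least one of $E^u(z_0)$ and $E^s(z_0)$. Consider an arc transverse to $E^u(z_0)$. The other case is the same with time reversed.

Let $\mathcal J$ be the set of blocks inside $(i+l^+,\,i+l^++\lfloor\eta L\rfloor)$. There are at least $\eta L/N-4$ of them. Condition further on all blocks of the period outside $\mathcal J$, and let $z,z'$ come from two of the remaining outcomes. Since $\tau\ge10/\lambda$, the two sequences agree on $[i-3L/\lambda,i]$. By (F3), $z'$ is within $C\varepsilon^3\le\rho$ of $W^u_{\rm loc}(z)$.

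If both $z$ and $z'$ are within $\rho$ of the arc, transversality gives $\operatorname{dist}(z,z')\le C\rho$. The last inequality in (3.3), together with (F4) and Lemma I.3, then shows that the outcomes agree on $\mathcal J$. So at most one of at least $2^{\#\mathcal J}$ equally likely outcomes is within $\rho$ of the arc. Summing over the arcs,
$$\mathbb P\big(\operatorname{dist}(z,\partial_n)\le\rho\big)\le C\,2^{-\eta L/N}.$$

Let $G$ be the event that the whole orbit of $x$ stays farther than $\rho$ from $\partial_n$. Since $p=O(L)$, we have $\mathbb P(G)\ge1/2$ for large $n$.

*Step 3: the densities.* Let $\nu_i$ be the law of $T^ix$ given $G$. If $\nu_i(E_{jk})>0$, then $E_{jk}$ contains a ball of radius $\rho/\sup\|DT\|$, so $\mu(E_{jk})\ge\rho^2/C$. Let $f^{(i)}$ equal $\nu_i(E_{jk})/\mu(E_{jk})$ on each such set, and $0$ elsewhere. By (3.4),
$$\|f^{(i)}\|_\infty\le C\rho^{-2}\varepsilon^{d(i/L)-C\eta},$$
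which is the required bound. The measure $p^{-1}\sum_i\nu_i$ is $T$-invariant, and it gives each $E_{jk}$ the same mass as the average of the $f^{(i)}$ does. That average is therefore feasible. □

### 3.2. From feasible densities to schedules.

**PROPOSITION 3.2.** *Let $f_n$ be any feasible densities. For each $n$ there is an ensemble, coupled with a random point $x$ of density $f_n$, such that $Y=2-L^{-1}\log f_n(x)$ satisfies*

1. $\mathbb E\,[Y-d(t)]_+\to0$;
2. $f_n\mu-\mathbb E\,m_t\to0$ *weakly.*

*Moreover, $\mu(X_0(n))\le\varepsilon^{\,2-\dim_H\Omega-o(1)}$.*

*Proof.* Fix a small $\eta>0$ and finitely many continuous test functions on $X$. We prove the assertions with limiting errors at most $C\eta$, where $C$ does not depend on the test functions. A diagonal argument then completes the proof.

*Types.* Let $g$ be the vector function on $\Omega$ whose coordinates are $\varphi^u$, $\varphi^s$ and the test functions. Cover the convex hull of its range by finitely many closed cubes of side $\eta$. A *type* is a pair consisting of a basic set and a cube $\Delta$ that contains $\int g\,dm$ for some invariant $m$ on that set. Choose such a measure $m_\Delta$ of largest entropy.

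By Lemma I.1 and uniform continuity, we can fix a large $N$ and assign a type to every admissible word of length $N$ so that:

- on the cylinder of a word of type $\Delta$, each coordinate of the $N$-step average of $g$ is within $2\eta$ of $\int g\,dm_\Delta$;
- at most $e^{N(h(m_\Delta)+\eta)}$ words have type $\Delta$;
- there are at most $e^{\eta N}$ types.

*The schedule of a circuit.* Let $\gamma$ be a circuit, and let $E_k$, $k\in\mathbb Z$, be the periodic sequence of sets $E_{ij}$ along it. Points chosen periodically from these sets form an $\varepsilon$-pseudo-orbit. By (F1), there is a periodic point $z_\gamma$ such that $E_k$ lies within $C\varepsilon$ of $T^kz_\gamma$ for all $k$.

Lift $z_\gamma$ to a periodic sequence and cut it into blocks of length $N$. Let $m_t=m_\Delta$, where $\Delta$ is the type of the block containing $\lfloor tL\rfloor$. This is a schedule. Put $E(\gamma,t)=E_{\lfloor tL\rfloor}$, and use a period common to $m_t$, $E(\gamma,t)$ and the sequence of blocks.

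*A covering estimate.* For $0\le\sigma\le3$, let $Z_\sigma$ be the union of the sets $E(\gamma,t)$ over all circuits and all times with $d(t)\le\sigma$. We claim that for large $n$
$$\mu(Z_\sigma)\le\varepsilon^{\,2-\sigma-C_3\eta}.\tag{3.5}$$

Given such a pair $(\gamma,t)$, consider the blocks meeting $[(t^--C_4\eta)L,(t^++C_4\eta)L]$. Choose $C_4$ large. As in (3.3), the forward sum of $\varphi^u$ and the backward sum of $\varphi^s$ over this interval, starting from $\lfloor tL\rfloor$, are both at least $L$. By (F3), the words in these blocks and the position of $\lfloor tL\rfloor$ among them determine a ball of radius $C\varepsilon$ containing $E(\gamma,t)$.

We count these data. The basic set, the number of blocks and the position have polynomially many possibilities in $L$. The sequence of types has at most $e^{C\eta L}$ possibilities. Given the types, the number of choices of words is at most
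$$\exp\sum_{\rm blocks}N\big(h(m_\Delta)+\eta\big)\le e^{(\sigma+C\eta)L},$$
because $d(t)\le\sigma$. Each ball has area $O(\varepsilon^2)$, and (3.5) follows.

By (2.4) we always have $d(t)\le\dim_H\Omega$. Taking $\sigma=\dim_H\Omega$ gives the bound on $\mu(X_0(n))$.

*The coupling.* Decompose the masses $w_{ij}$ of $f_n$ into circuits as in Section 2.1. Choose $\gamma$ according to its weight, then $t$ uniformly in a period, and then $x$ from the normalized restriction of $f_n$ to $E(\gamma,t)$. The point $x$ has density $f_n$.

The event $Y>y$ is the event $f_n(x)<\varepsilon^{y-2}$. Hence (3.5) gives
$$\mathbb P\big(d(t)\le\sigma,\ Y>\sigma+(C_3+1)\eta\big)\le\varepsilon^\eta.$$
Summing over $\sigma\in\eta\mathbb Z\cap[0,3]$ shows that $\mathbb P(Y>d(t)+(C_3+2)\eta)\to0$. Also $\mathbb P(Y>2+y)\le\varepsilon^y$, so $\mathbb E[Y-2]_+\le1/L$. Together these give $\limsup\mathbb E[Y-d(t)]_+\le(C_3+2)\eta$.

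Finally, $x$ is within $C\varepsilon$ of $T^{\lfloor tL\rfloor}z_\gamma$. The mean of a test function at the latter point is within $2\eta$ of its integral against $\mathbb E\,m_t$. This proves part 2. □

Since $H(f_n)=(2-\mathbb EY)L$, part 1 implies
$$H(f_n)/L\ge2-\mathbb Ed-o(1).\tag{3.6}$$
Part 2 shows that every weak limit of $f_n\mu$ is invariant.

### 3.3. An inequality for profiles.

The mean of a profile can exceed $\delta_*$. The next lemma shows that its mean with weight $h(t)$ cannot, and controls the case of near equality.

**LEMMA 3.3.** *For every ensemble,*
$$\mathbb E\big(d(t)-\delta(m_t)\big)^2\le\frac4\lambda\,\mathbb E\big[h(t)\big(\delta(m_t)-d(t)\big)\big]\le\frac4{\lambda^2}\,\mathbb E\,[\delta_*-d(t)]_+.$$

*Proof.* Put $v=h/u$ and $d_u(t)=\int_t^{t^+}h=\int_t^{t^+}v(r)u(r)\,dr$. Consider
$$V=\mathbb E\int_t^{t^+}\big(v(r)-v(t)\big)^2u(t)u(r)\,dr,$$
and expand the square.

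- The term in $v(t)^2$ gives $\mathbb E[v^2u]=\mathbb E[hv]$, because $\int_t^{t^+}u=1$.
- The term in $v(r)^2$ gives the same. To see this, integrate first in $t$ and use $\int_{r-a(r)}^ru=1$.
- The cross term gives $-2\mathbb E[hd_u]$.

Thus $V=2\mathbb E[h(v-d_u)]$. Jensen's inequality for the probability measure $u(r)\,dr$ on $[t,t^+]$ gives $V\ge\mathbb E[u(d_u-v)^2]$. Therefore
$$\mathbb E(d_u-h/u)^2\le\frac2\lambda\,\mathbb E\big[h\,(h/u-d_u)\big].$$
The same inequality holds with $s$ in place of $u$ and $d_s(t)=\int_{t^-}^th$ in place of $d_u$. Add the two and use $(y+y')^2\le2y^2+2y'^2$ to obtain the first assertion. The second follows from $\delta(m_t)\le\delta_*$ and $0\le h\le1/\lambda$. □

### 3.4. Optimal values and limit measures.

From now on $f_n$ is the solution of $(P_n)$. Expectations depending on $n$ refer to the ensembles that Proposition 3.2 associates with it.

**THEOREM 3.4 (Optimal values).** *Let $T$ be a $C^2$ diffeomorphism of a closed surface with infinite hyperbolic chain recurrent set $\Omega$, and let the $\mathcal P_n$ be regular partitions. Then (1.1) holds for every $q>0$, and*
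$$\mu(X_0(n))=\varepsilon_n^{\,2-\dim_H\Omega+o(1)}.$$

*Proof. The case $q=1$.* Apply Proposition 3.1 to any schedule on an infinite basic set. By convexity of $H$,
$$\frac{H(f_n)}L\le\frac1{pL}\sum_{i<p}\log\|f^{(i)}\|_\infty\le2-\frac1\tau\int_0^\tau d(t)\,dt+\eta+o(1).$$
Hence $\limsup H(f_n)/L\le2-D$. Since every ensemble has $\mathbb Ed\le D$, the reverse bound follows from (3.6). We also obtain
$$\mathbb Ed\to D\qquad(q=1).\tag{3.7}$$

*The case $q>1$.* Apply Proposition 3.1 to a constant schedule in $\mathcal M_*$. Since $R_q(f)\le\log\|f\|_\infty$, for large $n$ we have
$$R_q(f_n)\le(2-\delta_*+\eta)L.$$
Markov's inequality, applied to $f_n(x)^{q-1}$, then gives
$$\mathbb P(Y<\delta_*-2\eta)\le\varepsilon^{(q-1)(2-\delta_*+2\eta)}\int f_n^q\,d\mu\le\varepsilon^{(q-1)\eta}.$$
Consequently
$$\mathbb E[\delta_*-d]_+\le2\eta+2\varepsilon^{(q-1)\eta}+\mathbb E[Y-d]_+.$$
As $\eta$ is arbitrary, $\mathbb E[\delta_*-d]_+\to0$. Lemma 3.3 now gives $\mathbb E|d-\delta(m_t)|\to0$. Since $\delta(m_t)\le\delta_*$, it follows that
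$$\mathbb Ed\to\delta_*\quad\text{and}\quad\mathbb E\,\delta(m_t)\to\delta_*\qquad(q>1).\tag{3.8}$$
Jensen's inequality gives $R_q\ge H$, so (3.6) supplies the lower bound $R_q(f_n)/L\ge2-\delta_*-o(1)$.

*The case $q<1$.* Hölder's inequality and Proposition 3.2 give
$$R_q(f_n)\ge-\log\mu(X_0(n))\ge(2-\dim_H\Omega-o(1))L.$$
For the upper bound, take a basic set of largest dimension, and measures $m^u,m^s$ attaining the two maxima in (2.1). Use the schedule of period $2/\lambda$ that equals $m^s$ on $[-1/\lambda,0)$ and $m^u$ on $[0,1/\lambda)$. It has $d(0)=\dim_H\Omega$.

The feasible density $f$ of Proposition 3.1 satisfies $f\ge f^{(0)}/p$. Hence $\int f^q\,d\mu\ge p^{-q}\|f^{(0)}\|_\infty^{q-1}$, and
$$R_q(f_n)\le(2-\dim_H\Omega+\eta)L+O(\log L).$$
This proves both the last case of (1.1) and the formula for $\mu(X_0(n))$. □

**THEOREM 3.5 (Limit measures).** *Under the hypotheses of Theorem 3.4, let $\nu$ be a weak limit point of $f_n\mu$.*

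1. *If $q>1$, then $\nu=\int m\,dQ(m)$ for a probability measure $Q$ on $\mathcal M_*$. In particular, if the ergodic measure of maximal dimension is unique, then $f_n\mu$ converges to it.*
2. *If $q=1$ and $\nu$ is ergodic, then $\nu\in\mathcal M_*$ and $D=\delta_*$.*

*Proof.* Let $Q_n$ be the law of $m_t$ on the compact space $\mathcal M$. Pass to a subsequence along which $f_n\mu\to\nu$ and $Q_n\to Q$. By Proposition 3.2, $\nu=\int m\,dQ(m)$.

(1) By (3.8) and upper semicontinuity of $\delta$, we have $\int\delta\,dQ\ge\delta_*$. Thus $Q$ is carried by $\mathcal M_*$.

(2) An ergodic measure is extreme among the invariant measures, so $Q$ is the point mass at $\nu$. Hence $\mathbb E|u-\chi_u(\nu)|\to0$ and $\limsup\mathbb Eh\le h(\nu)$. The definition of $a$ gives
$$|\chi_u(\nu)\,a(r)-1|\le\int_{r-1/\lambda}^r|\chi_u(\nu)-u(t)|\,dt.\tag{3.9}$$
So $a\to1/\chi_u(\nu)$ in mean, and similarly $b\to1/\chi_s(\nu)$. By (2.3), $\mathbb Ed=\mathbb E[h(a+b)]$. Now (3.7) yields $D\le\delta(\nu)\le\delta_*\le D$. □

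## 4. Applications.

### 4.1. Attractors and the SRB measure.

Let $\Lambda$ be an infinite basic set that is an attractor. Its SRB measure $m^+$ is the unique invariant measure on $\Lambda$ with $h=\chi_u$. It describes the statistics of almost every orbit in the basin [4].

**COROLLARY 4.1.** *Assume the hypotheses of Theorem 3.4, and let $q\ge1$. If $m^+$ is a weak limit point of $f_n\mu$, then $\dim_Hm^+=\dim_H\Lambda$. If $T$ is an Anosov diffeomorphism of $\mathbb T^2$, the following are equivalent:*

- *(i) $m^+$ is a weak limit point of $f_n\mu$;*
- *(ii) $f_n\mu\to m^+$ weakly;*
- *(iii) $T$ has an invariant density;*
- *(iv) $R_q(f_n)=o(\log(1/\varepsilon_n))$.*

*If these conditions fail and $q>1$, every weak limit point is singular with respect to $m^+$.*

*Proof.* The measure $m^+$ is ergodic. If it is a limit point, Theorem 3.5 therefore gives $m^+\in\mathcal M_*$.

Suppose that $m^+\in\mathcal M_*$. By Lemma 2.1, the potentials $-\varphi^u$ and $-(\alpha\varphi^u+\beta\varphi^s)$ have the same equilibrium state, and both have pressure zero. They are thus cohomologous [4, Proposition 4.5], and $(1-\alpha)\chi_u=\beta\chi_s$ for every invariant measure on $\Lambda$. Since $\beta>0$, the ratio $\chi_s/\chi_u$ is constant. So $m^+$ attains both maxima in (2.1), which proves the first assertion.

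Now let $T$ be Anosov, so that $\Lambda=\mathbb T^2$. If $m^+\in\mathcal M_*$, then $\delta(m^+)=2$ and the constant ratio equals $1$. Hence
$$\int\log|\det DT|\,dm=\chi_u(m)-\chi_s(m)=0$$
for every invariant $m$, and Livšic's theorem gives (iii) [4, Theorem 4.14]. This proves that (i) implies (iii).

If (iv) holds, Theorem 3.4 and Lemma 2.2 give $\delta_*=2$. A maximizer then has $h=\chi_u$, so it is $m^+$, and (iii) follows again.

If (iii) holds, the absolutely continuous invariant measure is the SRB measure of both $T$ and $T^{-1}$. Thus $\delta(m^+)=\delta_*=D=2$, which gives (iv). By (3.7) or (3.8), $\mathbb Ed\to2$. Then (2.3) and (2.4) give $\mathbb E\,I_u(m_t)\to0$. The function $I_u$ is lower semicontinuous and vanishes only at $m^+$, so $\mathbb E\,m_t\to m^+$. This is (ii), which implies (i).

Finally, if the conditions fail, then $m^+\notin\mathcal M_*$. For $q>1$, every limit point is an average of ergodic measures other than $m^+$, and is therefore singular with respect to it. □

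### 4.2. Convergence and oscillation in the entropy method.

When the dissipation is weak, oscillating schedules are not advantageous.

**THEOREM 4.2.** *Let $T_0$ be a $C^2$ Anosov diffeomorphism of $\mathbb T^2$ with an invariant density. Every $T$ sufficiently $C^2$ close to $T_0$ has a unique ergodic measure $m_*$ of maximal dimension and satisfies $D=\delta_*$. For all regular partitions and all $q\ge1$, $f_n\mu\to m_*$ weakly.*

*Proof.* Use the conjugacy given by structural stability to regard the measures and potentials of $T$ as measures and potentials of $T_0$. As $T\to T_0$ in $C^2$, the conjugacies and invariant line fields converge uniformly and stay bounded in a Hölder norm [11, Chapters 18–19]. After lowering the exponent, $\varphi^u\to\varphi^u_0$ and $\varphi^s\to\varphi^s_0$ in a fixed Hölder norm $\|\cdot\|$. The constant $\lambda$ can be chosen uniformly. By the preceding proof, $\varphi^u_0-\varphi^s_0$ has zero integral against every invariant measure.

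Choose $m_*\in\mathcal M_*$ and use the notation of Lemma 2.1. Put
$$\psi=\alpha\varphi^u+\beta\varphi^s,\qquad J(m)=\int\psi\,dm-h(m).$$
The function $J$ is nonnegative and lower semicontinuous, and it vanishes only at $m_*$.

The pressure $P_{\rm top}$ is analytic on the Hölder space [18]. The potential $\psi$ stays near the compact set $\{\alpha'\varphi^u_0+\beta'\varphi^s_0:0\le\alpha',\beta'\le1\}$. Hence there is a constant $C$, independent of $T$, such that
$$P_{\rm top}(-\psi+g)\le\int g\,dm_*+C\|g\|^2.$$
For small $g$ this is Taylor's formula, and for other $g$ it follows from $P_{\rm top}(-\psi+g)\le\|g\|_\infty$. Apply the variational principle to real multiples of $g$ and optimize over the multiple. The result is an effective uniqueness estimate of the kind found in [10]:
$$\Big|\int g\,dm-\int g\,dm_*\Big|\le C\|g\|\sqrt{J(m)}.\tag{4.1}$$

Define
$$\ell(m)=\frac{h_*}{u_*+s_*}\Big(\frac{\chi_s(m)}{s_*}-\frac{\chi_u(m)}{u_*}\Big),$$
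so that $\ell(m_*)=0$. As $T\to T_0$ we have $u_*-s_*\to0$. Thus $\varphi^s/s_*-\varphi^u/u_*$ differs from $(\varphi^s_0-\varphi^u_0)/u_*$ by a function whose norm tends to zero. By (4.1), $|\ell|\le\kappa\sqrt J$, where $\kappa\to0$ as $T\to T_0$.

The formulas for $\alpha$ and $\beta$ give two expressions for the entropy:
$$h=\frac{h_*}{u_*}\chi_u+u_*\ell-J=\frac{h_*}{s_*}\chi_s-s_*\ell-J.$$
Integrate the first over $[t,t^+]$ and the second over $[t^-,t]$. By (2.3), every ensemble satisfies
$$\mathbb Ed=\delta_*-\mathbb E[(a+b)J]+\mathbb E\big[\ell\,\big((u_*a-1)-(s_*b-1)\big)\big].$$
As in (3.9), and using (4.1),
$$|u_*a(r)-1|\le C\int_{r-1/\lambda}^r\sqrt{J(m_t)}\,dt,$$
with a similar bound for $s_*b-1$. By the Cauchy–Schwarz inequality and periodicity, the last expectation above is at most $C\kappa\,\mathbb EJ$. Since $a+b\ge2\lambda$, for $T$ close enough to $T_0$ we obtain
$$\mathbb Ed\le\delta_*-\lambda\,\mathbb EJ(m_t).$$

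This gives $D=\delta_*$. Applied to constant schedules, it gives $\mathcal M_*=\{m_*\}$. For the ensembles of $f_n$, (3.7) or (3.8) forces $\mathbb EJ\to0$. Hence $\mathbb E\,m_t\to m_*$, and $f_n\mu\to m_*$. □

Far from the conservative case the outcome can be different. An orbit can wait for a long time near a weakly hyperbolic fixed point. During the wait, the visible past and the visible future hardly change, and they can be optimized separately.

To build an example we use Cawley's realization theorem [5] in the following form. *Let $T_0$ be a hyperbolic automorphism of $\mathbb T^2$, and let $\psi^u,\psi^s$ be Hölder functions such that $-\psi^u$ and $-\psi^s$ have pressure zero. There is an Anosov diffeomorphism with Hölder derivative, topologically conjugate to $T_0$, such that under the conjugacy $\chi_u(m)=\int\psi^u\,dm$ and $\chi_s(m)=\int\psi^s\,dm$ for all invariant $m$.*

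**THEOREM 4.3.** *For every $\eta\in(0,1/2)$ there is a nonempty $C^1$-open set of $C^2$ Anosov diffeomorphisms of $\mathbb T^2$ for which*
$$\delta_*<1+\eta<2-\eta<D<2.$$
*For these maps and all regular partitions, no weak limit point of the entropy minimizers $f_n\mu$ is ergodic.*

*Proof.* Let $T_0$ be a hyperbolic automorphism. Choose disjoint horseshoes $\Gamma_u,\Gamma_s$ that avoid the fixed point $0$. Let $h_u,h_s>0$ be their entropies and $m^u,m^s$ their measures of maximal entropy. Put $\Gamma=\Gamma_u\cup\Gamma_s\cup\{0\}$. Fix $M>2/\eta$, and let $\kappa>0$ be small.

Take a positive Lipschitz function $\xi_0$ equal to $h_u+\kappa$ on $\Gamma_u$, to $h_s+\kappa$ on $\Gamma_s$, and to $\kappa$ at $0$. For large $k$, the function $\xi=\xi_0+k\operatorname{dist}(\cdot,\Gamma)$ satisfies
$$h(m)\le\int\xi\,dm\quad\text{for every invariant }m.\tag{4.2}$$
Otherwise, a limit of counterexamples as $k\to\infty$ would be carried by $\Gamma$ and would have $h(m)\ge\int\xi_0\,dm$. But measures on $\Gamma$ satisfy $\int\xi_0\,dm\ge h(m)+\kappa$.

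Let $\zeta:\mathbb T^2\to[0,1]$ be Lipschitz, equal to $0$ on $\Gamma_u$ and to $1$ on $\Gamma_s$. Put
$$\psi^u=c_u\,\xi\,(1+M\zeta),\qquad\psi^s=c_s\,\xi\,\big(1+M(1-\zeta)\big),$$
with constants chosen so that $-\psi^u$ and $-\psi^s$ have pressure zero. Explicitly, $c_u=\max_mh(m)/\int\xi(1+M\zeta)\,dm$. Testing with $m^u$ and using (4.2) gives $h_u/(h_u+\kappa)\le c_u\le1$. The analogous bounds hold for $c_s$. Let $T$ realize this pair of potentials.

For invariant $m$, put $y=\int\xi\zeta\,dm\big/\int\xi\,dm\in[0,1]$. By (4.2) and convexity in $y$,
$$\min(c_u,c_s)\,\delta(m)\le\frac1{1+My}+\frac1{1+M(1-y)}\le1+\frac1{1+M}.$$
So $\delta_*<1+\eta$ when $\kappa$ is small.

Next consider the schedule whose period has three consecutive stages:

1. $m^s$, for time $1/\chi_s(m^s)\le1/h_s$;
2. the point mass at $0$, for time $\kappa^{-1/2}$;
3. $m^u$, for time $1/\chi_u(m^u)\le1/h_u$.

The integrals of $u$ and of $s$ over the middle stage are at most $(1+M)\sqrt\kappa$. For $t$ in that stage, $t^-$ therefore lies in the first stage and $t^+$ in the third, and
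$$d(t)\ge\big(1-(1+M)\sqrt\kappa\big)\Big(\frac{h_u}{h_u+\kappa}+\frac{h_s}{h_s+\kappa}\Big).$$
As $\kappa\to0$, the middle stage fills a proportion of the period tending to $1$. Thus $\mathbb Ed>2-\eta$ for small $\kappa$.

Under a $C^1$-small perturbation of $T$, the conjugacy preserves entropies and changes $\chi_u,\chi_s$ uniformly little. Both strict inequalities persist, and the resulting neighbourhood of $T$ contains smooth maps. Lemma 2.2 gives $D<2$. Theorem 3.5(2) excludes ergodic limit points. □

### 4.3. Interval maps.

Let $X$ be a circle or a compact interval, with normalized length $\mu$, and let $T:X\to X$ be $C^2$. In the interval case, extend $T$ to a neighbourhood of $X$. Call $T$ *hyperbolic* if its chain recurrent set $\Omega$ is a finite disjoint union of hyperbolic periodic orbits and of transitive, locally maximal, uniformly expanding compact sets.

By Bowen's formula [16], on each infinite piece $\Lambda$ the maximum of $h(m)/\int\log|T'|\,dm$ equals $\dim_H\Lambda$. It is attained at exactly one measure, which we denote by $m_\Lambda$.

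**THEOREM 4.4.** *Let $T$ be hyperbolic in this sense, with $\Omega$ infinite. Let $\mathcal P_n$ consist of intervals of lengths between $\varepsilon_n/K$ and $\varepsilon_n$, where $\varepsilon_n\to0$. Then for every $q>0$,*
$$\frac{R_q(f_n)}{\log(1/\varepsilon_n)}\to1-\dim_H\Omega.$$
*For $q\ge1$, every weak limit point of $f_n\mu$ is a convex combination of the measures $m_\Lambda$ with $\dim_H\Lambda=\dim_H\Omega$.*

*Proof.* We repeat Section 3 without the stable direction. Put $t^-=t$ and $\delta=h/\chi_u$, and replace the ambient dimension $2$ by $1$. Facts (F1)–(F4) and Appendix I hold for the one-sided coding, with $k=0$ and the stable terms deleted [16].

In Proposition 3.1, take $k^\pm=0$. In Step 2 the arcs are replaced by boundedly many points. Two outcomes within $\rho$ of the same point are within $2\rho$ of each other, so no transversality is needed. In Step 3 the sets $E_{jk}$ have length at least $\rho/C$. In Proposition 3.2 the balls have length $O(\varepsilon)$. Lemma 3.3 reduces to its unstable half. The proof of Theorem 3.4 is otherwise unchanged.

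Now $d(t)=\int_t^{t^+}h\le\dim_H\Omega$, with equality for a constant schedule $m_\Lambda$ on a piece of largest dimension. Hence $\delta_*=D=\dim_H\Omega$, which gives the limit of the values.

Put $I=(\dim_H\Omega)\chi_u-h\ge0$. By (2.3), $\dim_H\Omega-\mathbb Ed\ge\lambda\,\mathbb EI$. For $q\ge1$ the left side tends to zero, by (3.7) or (3.8). The function $I$ is lower semicontinuous and vanishes exactly at the measures named in the theorem. Proposition 3.2 completes the proof. □

**EXAMPLE 4.5.** The logistic map $x\mapsto rx(1-x)$ at $r=4$ is Example 4 of [3], where the entropy method converges to the invariant density. For an open dense set of parameters $r\in(0,4)$, the map is instead hyperbolic [9, 13], and almost every orbit tends to an attracting periodic orbit [7].

At each such parameter with positive topological entropy, Theorem 4.4 shows that the entropy method and the positively constrained energy method give the attractor no mass in the limit. At $r=3.83$, for instance, the attractor has period three and $\Omega$ has a single infinite piece, a repelling Cantor set. Both methods converge to the measure of full dimension on that repeller.

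## Appendix I. Three lemmas on the coding.

These lemmas are standard, and we include proofs in the forms used above. Let $\pi$ be the coding of a basic set $\Lambda$.

**LEMMA I.1.** *Let $g:\Lambda\to\mathbb R^k$ be continuous and let $\Delta$ be a closed cube. Let $W_N$ be the set of words of length $N$ whose cylinder contains a point at which the $N$-step average of $g\circ\pi$ lies in $\Delta$. If $W_N\ne\emptyset$ for infinitely many $N$, there is an invariant $m$ with*
$$\int g\,dm\in\Delta,\qquad h(m)\ge\limsup_{N\to\infty}N^{-1}\log\#W_N.$$

*Proof.* Choose one such point for each word, and average the uniform measure on these points over the first $N$ shifts. Take a weak limit along a subsequence realizing the upper limit. It is invariant, and its integral of $g\circ\pi$ lies in $\Delta$ by convexity. The chosen points lie in distinct $N$-cylinders, so Misiurewicz's argument [19, proof of Theorem 8.6] gives the entropy bound. Project by $\pi$. □

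Fix a symbol $0$. A *loop* is an admissible word that begins with $0$ and can be followed by $0$.

**LEMMA I.2.** *Let $\Lambda$ be infinite, let $\eta>0$, and let finitely many invariant measures on $\Lambda$ be given. There is an $N$ such that each given measure $m$ has a set $\mathcal W(m)$ of loops of length $N$ with*
$$\#\mathcal W(m)\ge\max\big(2,e^{N(h(m)-\eta)}\big),$$
*and such that on the cylinders of these loops the $N$-step averages of $\varphi^u\circ\pi$ and $\varphi^s\circ\pi$ are within $\eta$ of $\chi_u(m)$ and $\chi_s(m)$.*

*Proof.* We show that, for one measure $m$, every large multiple $N$ of the period of the subshift works.

Lift $m$. By ergodic decomposition, its vector $(h,\chi_u,\chi_s)$ is within $\eta/2$ of that of a finite convex combination $\sum_jc_jm_j$ of ergodic measures. By giving a small weight to the measure of maximal entropy, we may assume that this combination has positive entropy.

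Put $N_j=\lfloor c_j(N-\sqrt N)\rfloor$. The Shannon–McMillan–Breiman and Birkhoff theorems give at least $e^{N_jh(m_j)-o(N)}$ words of length $N_j$ whose averages are within $o(1)$ of those of $m_j$. By uniform continuity, this holds throughout their cylinders. Keeping a fixed proportion of the words, we may assume that those in each family share their first symbol and share their last symbol.

Join one word from each family by fixed connecting words to form a loop. The resulting loops have a common length, which is a multiple of the period and equals $N-\sqrt N+O(1)$. Append one fixed loop to reach length $N$. The added symbols change the averages by $o(1)$. □

**LEMMA I.3.** *If the Markov partition is fine enough, there is $r_0>0$ with the following property. Suppose that $\omega_k=\omega'_k$, that $\omega_l=\omega'_l$, and that $\operatorname{dist}(T^i\pi\omega,T^i\pi\omega')\le r_0$ for $k\le i\le l$. Then $\omega$ and $\omega'$ agree on $[k,l]$.*

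*Proof.* Take $r_0$ and the diameters of the rectangles smaller than one third of an expansivity constant. Extend the two words on $[k,l]$ by the same left tail and the same right tail, each containing every admissible word.

The two resulting points of $\Lambda$ have orbits that stay within the expansivity constant of each other, so they coincide. This point has dense forward and backward orbits. The stable boundary of the partition is closed, nowhere dense and forward invariant, and the unstable boundary is closed, nowhere dense and backward invariant [4]. The orbit therefore meets neither, and the point has only one itinerary. □
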